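\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{On Mean Queue Length Bounds for Peer-to-Peer Networks: A Proof by Deleting One Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a basic queueing model of peer-to-peer (P2P) networks, jobs arrive as a Poisson process and are served at a rate proportional to the population of an independent $M/M/\infty$ system of servers. Zhang, Lee, Ye and Hu stated a lower and an upper bound on the mean queue length of the stable system, and supported them by a limiting analysis. We give a short and complete proof of both bounds whenever the job arrival rate is below the mean service rate. The proof rests on one observation: deleting a server from the history of the system lengthens the queue by at least zero and at most the number of jobs that this server has completed. After averaging, the two sides of this inequality are exactly the two bounds. The same observation shows that each bound is approached in a limiting case.
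\end{abstract}

\section{Introduction}\label{intro}
\IEEEPARstart{T}{he} capacity of a peer-to-peer (P2P) system is supplied by peers that join and leave at will. A queueing model of such a system must therefore let the servers come and go, as well as the jobs \cite{Li}. In the simplest version, jobs arrive at rate $\lambda_c$ and servers at rate $\lambda_s$. Each server stays for an exponential time of mean $1/\mu_s$ and contributes $\mu_c$ to the service rate, so the mean service rate is $\bar\mu=\lambda_s\mu_c/\mu_s$.

This paper concerns the main theorem of Zhang, Lee, Ye and Hu \cite[Theorem 1]{ZLYH}. It states that, in the stable case $\lambda_c<\bar\mu$, the mean queue length $L$ satisfies
\begin{equation}\label{main}
 \frac{\lambda_c}{\bar\mu-\lambda_c}\le L\le
 \Big(1+\frac{\mu_c}{\mu_s}\Big)\frac{\lambda_c}{\bar\mu-\lambda_c}.
\end{equation}
Flow balance reduces (\ref{main}) to a two-sided estimate of the covariance between the number of jobs and the number of servers. The whole difficulty lies in this estimate, since no closed form is known for their joint distribution.

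\subsection{Previous work}
Li, Chen, Chiu and Chen \cite{Li} introduced this family of models and studied its stability. As reported in \cite{ZLYH}, Li et al.\ proposed the bounds (\ref{main}) in a further paper (reference [8] there, which we have not seen), relying on the unproved postulate that the two numbers are negatively correlated.

The argument of \cite{ZLYH} identifies the two sides of (\ref{main}) as limits of $L$. It uses a differential equation for the joint generating function and the solution of a queue with a two-state server. To pass from limits to bounds, it needs $L$ to increase with the variance of the service rate. That step is heuristic. It combines a truncated Taylor expansion of the reciprocal service rate with an analogy to the Pollaczek-Khinchine (P-K) formula, whose independence assumption fails in this model. The abstract of the later journal article \cite{ZLYHuang} describes the same method. We are not aware of an earlier complete proof of (\ref{main}).

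Two general lines of work are also related. The lower bound is a service-side counterpart of Ross's conjecture that a fluctuating arrival rate increases delay \cite{Ross}, \cite{Rolski}. For rates modulated by a finite Markov chain, Grosof, Hong and Harchol-Balter \cite{GHH} obtain the mean queue length from the drift of a quadratic test function, recovering results that they attribute to Falin and Falin and to Dimitrov. Their formula contains a term that depends on the unknown distribution of the environment when the queue is empty, and this term has to be bounded separately.

\subsection{Our approach and contribution}
We keep all parameters fixed and compare the system with the same system deprived of one server. The steps and results are the following.

\begin{enumerate}
 \item We credit every completed job to one server. Deleting a server then adds to the queue at least zero jobs and at most the number credited to it.

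 \item We sum this inequality over the servers present and take expectations. Since the servers form a Poisson process, the total increase has mean equal to minus the covariance. By Little's law, the total credit has mean $\lambda_c/\mu_s$. This proves (\ref{main}) for all $\lambda_c<\bar\mu$, including the finiteness of $L$.

 \item As a supplement, we prove the two limits stated in \cite{ZLYH}: with $\lambda_c$, $\lambda_s$ and $\mu_c/\mu_s$ fixed and $\lambda_c<\bar\mu$, the mean $L$ tends to the lower bound as $\mu_s\to0$ and to the upper bound as $\mu_s\to\infty$.
\end{enumerate}

The proof of (\ref{main}) needs no generating function, second moment or solved auxiliary model. It neither uses nor proves monotonicity of $L$ in the parameters. Its tools are classical: the construction of Loynes \cite{Loynes}, an elementary case of the Mecke equation \cite{Mecke}, \cite{LP}, and Little's law \cite{Little}. We derive the instances that we need. Our contribution is the deletion inequality and its combination with these tools.

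Section \ref{model} sets up the model and its flow balance. Section \ref{bounds} proves the bounds. Section \ref{exact}, which is not needed for the bounds, treats the limiting cases, and Section \ref{conclusion} concludes.

\section{Markov Chain of P2P Networks}\label{model}

\subsection{System description}
Let $\lambda_c,\mu_c,\lambda_s,\mu_s$ be positive. Jobs and servers arrive as independent Poisson processes on the whole time axis, with rates $\lambda_c$ and $\lambda_s$. Server lifetimes are independent and exponential with mean $1/\mu_s$. When $j$ servers are present, the job at the head of the line is completed at rate $j\mu_c$.

We realize this rate by giving each server an independent Poisson clock, which ticks at rate $\mu_c$ during its lifetime. A tick that finds the queue empty is lost. Any other tick completes the job at the head of the line, and this job is \emph{credited} to the owner of the clock. Since $j$ clocks together tick at rate $j\mu_c$, this bookkeeping does not change the model. We write:
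\begin{itemize}
 \item $\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ and $\bar\mu=\rho_s\mu_c$;
 \item $n_c(t)$ and $n_s(t)$ for the numbers of jobs and of servers in the system at time $t$;
 \item $A(s,t]$ and $S(s,t]$ for the numbers of job arrivals and of ticks in the interval $(s,t]$.
\end{itemize}
The servers form an $M/M/\infty$ system, so $n_s(t)$ is Poisson with mean $\rho_s$.

\subsection{Continuous-time Markov chain}
The pair $(n_c(t),n_s(t))$ is an irreducible Markov chain. From state $(i,j)$, the first coordinate rises at rate $\lambda_c$ and, if $i\ge1$, falls at rate $j\mu_c$. The second rises at rate $\lambda_s$ and falls at rate $j\mu_s$.

Assume $\lambda_c<\bar\mu$, that is, $\rho_c<\rho_s$. Following Loynes \cite{Loynes}, we obtain the steady state by setting
\begin{equation}\label{loynes}
 n_c(t)=\sup_{s\le t}\{A(s,t]-S(s,t]\}.
\end{equation}
Indeed, the ticks are generated by an independently marked Poisson process, so they are stationary and ergodic, with rate $\bar\mu>\lambda_c$. Hence the supremum is almost surely finite. It rises by one at each job arrival, falls by one at each tick unless it is zero, and is a time-invariant function of the past. Thus (\ref{loynes}) gives the stationary version of the chain. Put $n_c=n_c(0)$, $n_s=n_s(0)$ and $L=E[n_c]$.

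In steady state the flows between queue lengths $i-1$ and $i$ are equal, the mean jump rate being finite:
\begin{equation*}
 \lambda_c\Pr\{n_c=i-1\}=\mu_cE[n_s\mathbf 1_{\{n_c=i\}}],\qquad i\ge1.
\end{equation*}
Multiplying by $f(i)$ and summing gives, for every $f\ge0$ with $f(0)=0$,
\begin{equation}\label{flow}
 E[n_sf(n_c)]=\rho_cE[f(n_c+1)].
\end{equation}
The case $f(i)=i$ is equation (7) of \cite{ZLYH}. The case $f(i)=\mathbf 1_{\{i\ge1\}}$ says that jobs are completed at mean rate $\lambda_c$.

\section{Server Deletion and Delay Bounds}\label{bounds}
We first measure what one server does to the queue, and then read off the two bounds.

\subsection{Influence of a single server}
Number the servers present at time $0$ as $k=1,\dots,n_s$, in uniformly random order. Sums over $k$ run over these servers. Define:
\begin{itemize}
 \item $c_k$: the number of jobs credited to server $k$ by time $0$;
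 \item $n_c^{(k)}$: the queue length at time $0$ had server $k$ never arrived. This is (\ref{loynes}) at $t=0$ with $S$ replaced by $S^{(k)}$, which counts the ticks of all other servers, departed or not.
\end{itemize}

\begin{lemma}\label{deletion}
Let $\lambda_c<\bar\mu$. Then
\begin{equation}\label{path}
 0\le n_c^{(k)}-n_c\le c_k,\qquad k=1,\dots,n_s.
\end{equation}
Moreover, for every function $f\ge0$,
\begin{equation}\label{mecke}
 E\Big[\sum_kf(n_c^{(k)})\Big]=\rho_sE[f(n_c)],
\end{equation}
and
\begin{equation}\label{little}
 E\Big[\sum_kc_k\Big]=\frac{\lambda_c}{\mu_s}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Removing ticks cannot decrease (\ref{loynes}), so $n_c^{(k)}\ge n_c$. In the original system, a job that arrived in $(s,0]$ is still present at time $0$, or was credited to server $k$, or was completed by a tick of another server. Therefore
\begin{equation*}
 A(s,0]-S^{(k)}(s,0]\le n_c+c_k,
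\end{equation*}
and the supremum over $s$ gives (\ref{path}).

The servers present at time $0$ form a finite Poisson process, independent of the departed servers and of the job arrivals. Given $n_s=j$, their histories (arrival times and ticks) are thus $j$ independent samples from one fixed distribution. Deleting one leaves $j-1$ such samples. So if $q_j=E[f(n_c)\mid n_s=j]$, the left side of (\ref{mecke}) equals
\begin{equation*}
 \sum_{j\ge1}e^{-\rho_s}\frac{\rho_s^j}{j!}\,j\,q_{j-1}
 =\rho_s\sum_{j\ge0}e^{-\rho_s}\frac{\rho_s^j}{j!}\,q_j,
\end{equation*}
which is the right side.

Finally, jobs are completed at mean rate $\lambda_c$. Lifetimes are memoryless, so a server credited with a job at time $-u$ is still present at time $0$ with probability $e^{-\mu_su}$, whatever happened up to time $-u$. The left side of (\ref{little}) is therefore $\int_0^\infty\lambda_ce^{-\mu_su}\,du=\lambda_c/\mu_s$.
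\end{IEEEproof}

\subsection{Delay bounds}
Both bounds now come from averaging (\ref{path}). The truncation below serves only to avoid assuming that $L$ is finite.

\begin{theorem}\label{theorem1}
If $\lambda_c<\bar\mu$, the stationary mean queue length satisfies
\begin{subequations}
\begin{align}
 &\text{\textbf{Lower bound: }}\ L\ge L_1=\frac{\lambda_c}{\bar\mu-\lambda_c},\\
 &\text{\textbf{Upper bound: }}\ L\le L_2=\Big(1+\frac{\mu_c}{\mu_s}\Big)\frac{\lambda_c}{\bar\mu-\lambda_c}.
\end{align}
\end{subequations}
\end{theorem}

\begin{IEEEproof}
Let $f(i)=\min(i,K)$ for a positive integer $K$. By (\ref{path}), $0\le f(n_c^{(k)})-f(n_c)\le c_k$. Sum over $k$ and take expectations, using (\ref{mecke}), (\ref{flow}) and (\ref{little}) for the three terms in turn:
\begin{equation*}
 0\le\rho_sE[f(n_c)]-\rho_cE[f(n_c+1)]\le\frac{\lambda_c}{\mu_s}.
\end{equation*}
The middle expression is $(\rho_s-\rho_c)E[f(n_c)]-\rho_c\Pr\{n_c<K\}$. As $K\to\infty$, monotone convergence gives
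\begin{equation}\label{sandwich}
 0\le(\rho_s-\rho_c)L-\rho_c\le\frac{\lambda_c}{\mu_s}=\frac{\mu_c}{\mu_s}\rho_c.
\end{equation}
Since $L_1=\rho_c/(\rho_s-\rho_c)$, this is $L_1\le L\le L_2$.
\end{IEEEproof}

The hypothesis covers every case in which a steady state exists. Indeed, (\ref{flow}) holds for any stationary distribution, and together with irreducibility it gives $\rho_c=E[n_s\mathbf 1_{\{n_c\ge1\}}]<\rho_s$.

The negative correlation postulated by Li et al.\ follows as well. By (\ref{flow}) with $f(i)=i$, the middle of (\ref{sandwich}) equals $\rho_sL-E[n_sn_c]$, so
\begin{equation}
 -\frac{\lambda_c}{\mu_s}\le \mathrm{Cov}(n_s,n_c)\le0.
\end{equation}

\section{Mean Queue Length Between the Two Bounds}\label{exact}
This section interprets the position of $L$ in the interval $[L_1,L_2]$ and shows that both ends are approached. Throughout, $\lambda_c<\bar\mu$ and $r=\mu_c/\mu_s$.

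\subsection{Mean queue length formula}
Let $D=E[\sum_k(n_c^{(k)}-n_c)]$. As $L$ is finite, (\ref{flow}) and (\ref{mecke}) give $D=(\rho_s-\rho_c)L-\rho_c$. Hence
\begin{equation}\label{PK}
 L=(1+r\alpha)\frac{\lambda_c}{\bar\mu-\lambda_c},\qquad
 \alpha=\frac{D}{r\rho_c}=\frac{D}{E[\sum_kc_k]}.
\end{equation}
This $\alpha\in[0,1]$ is the parameter that is estimated in the approximate P-K formula of \cite{ZLYH}. By (\ref{PK}), it is the fraction of the work credited to a present server that the others would not yet have made up in its absence, taken as a ratio of means.

\subsection{Verification of limiting cases}
One expects this fraction to be near $0$ when a server has many companions, and near $1$ when it is usually alone. The next theorem confirms both expectations.

\begin{theorem}\label{theorem2}
Fix $\lambda_c$, $\lambda_s$ and $r$ with $\lambda_c<\bar\mu=r\lambda_s$, so that $L_1$ and $L_2$ are fixed. Then $L\to L_1$ as $\mu_s\to0$, and $L\to L_2$ as $\mu_s\to\infty$.
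\end{theorem}

\begin{IEEEproof}
Let $\omega$ consist of the job arrivals and all server histories up to time $0$. Let $H_k$ be the history of server $k$, and let $\omega^{(k)}$ be $\omega$ without it. Given $n_s$, these two are independent, so the proof of (\ref{mecke}) also gives
\begin{equation}\label{mecke2}
 E\Big[\sum_kh(H_k,\omega^{(k)})\Big]=\rho_sE[h(H,\omega)],\qquad h\ge0,
\end{equation}
where $H$ is one more sample history, independent of $\omega$. Present servers of age $u$ have intensity $\lambda_se^{-\mu_su}$, so the age $U$ of $H$ is exponential with mean $1/\mu_s$. Its number of ticks $G$ satisfies $E[G\mid U]=\mu_cU$ and $E[G]=r$. Write $G_k\ge c_k$ for the number of ticks in $H_k$, and note that $\rho_c/\rho_s=\lambda_c/\bar\mu$ is fixed.

\medskip
1. Lower bound: $\mu_s\to0$, so $\rho_s\to\infty$.

For real $K>0$, split $D$ into two parts according to $i=\min(i,K)+(i-K)^+$. By (\ref{mecke}), the first part is
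\begin{equation*}
 E[(\rho_s-n_s)\min(n_c,K)]\le KE|\rho_s-n_s|\le K\sqrt{\rho_s}.
\end{equation*}
By (\ref{path}), (\ref{mecke2}) and Markov's inequality, the second part is at most
\begin{equation*}
 E\Big[\sum_kG_k\mathbf 1_{\{n_c^{(k)}>K\}}\Big]
 =\rho_sr\Pr\{n_c>K\}\le\frac{\rho_srL_2}{K}.
\end{equation*}
Choosing $K=\rho_s^{1/4}$ gives $D\le(1+rL_2)\rho_s^{3/4}$. Thus $\alpha=O(\rho_s^{-1/4})$, and $L\to L_1$ by (\ref{PK}).

\medskip
2. Upper bound: $\mu_s\to\infty$, so $\rho_s\to0$.

Let $M_k$ count the other servers that were present at some time between the arrival of server $k$ and time $0$. The queues with and without server $k$ agree until it arrives. If $M_k=0$, the first then completes $c_k$ jobs by time $0$ and the second completes none, so $n_c^{(k)}-n_c=c_k$. In all cases, therefore,
\begin{equation*}
 c_k-(n_c^{(k)}-n_c)\le G_kM_k.
\end{equation*}
The mean number of servers of $\omega$ present at some time in $[-u,0]$ is $\rho_s+\lambda_su$. Summing over $k$ and applying (\ref{mecke2}) yields
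\begin{equation*}
 r\rho_c(1-\alpha)\le\rho_sE[\mu_cU(\rho_s+\lambda_sU)]=3r\rho_s^2.
\end{equation*}
Thus $0\le1-\alpha\le3\rho_s\bar\mu/\lambda_c$, and $L\to L_2$ by (\ref{PK}).
\end{IEEEproof}

\section{Conclusion}\label{conclusion}
For the stable P2P queue, the two bounds on the mean queue length are the averaged sides of a single inequality on sample paths. The lower bound holds because deleting a server never shortens the queue. The upper bound holds because the deletion adds no more jobs than that server has completed. The second inequality is an equality for a server that has worked alone, which explains why the upper bound is approached when servers are rare and fast.

\end{document}
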